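# Installing a Unique Nash Equilibrium with a Constant Number of Added Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

A designer who adds strategies to a game can destroy unwanted equilibria, even if the new strategies are never played. The Hofbauer–Myerson conjecture, now a theorem, says that a regular equilibrium can be made unique in this way exactly when its index is $+1$. We ask how many strategies are needed. The known construction for two players adds a number linear in the size of the game, and the theorem for more players guarantees only a finite number. We show that an absolute constant suffices in generic games: 69 strategies per player when there are two players, and 52 in total when there are three or more. The construction starts from the action override used in poisoning attacks on multi-agent reinforcement learning.

## 1 Introduction

Making a chosen behavior the only equilibrium is a basic goal in both incentive design and attacks on learning agents. Liu and Lai [1] achieve it for deterministic target policies in Markov games without touching the target play. Their mixed attack executes every non-target action as the target action and then rewrites its reward. Their $d$-portion attack mixes two outcomes, with a weight set by how far the agents are from the target.

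A related question is older. Following Myerson [2], Hofbauer [3] called an equilibrium *sustainable* if it can be made unique by adding or deleting inferior replies. Here the target may be mixed, and the existing payoffs cannot be changed. A regular equilibrium is sustainable if and only if its index is $+1$ [4, 5].

This characterization leaves open how large the change must be. A generic game can have exponentially many equilibria, and the added strategies must remove all but one without creating any. In this paper, we show that the number of added strategies need not grow with the game at all.

### 1.1 Contributions

1) We adapt the override of [1] to mixed targets. Every added strategy is executed as its owner's target strategy, so its probability can serve as a signal. A few such strategies realize any small feedback rule of a suitable form (Lemma 1).

2) For three or more players, we show that 52 added strategies suffice in generic games. We also give a bound for every regular equilibrium of index $+1$ in every such game (Theorem 1).

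3) For two players, we show that 69 added strategies per player suffice in generic games (Theorem 2).

### 1.2 Related works

**Sustainable equilibria:** Von Schemde and von Stengel [4] prove the conjecture for nondegenerate bimatrix games. They add linearly many strategies, all for one player. Govindan, Laraki and Pahl [5] prove it for isolated equilibria of all finite games, using the Hopf extension theorem and triangulations. We follow their plan of first constructing a bonus function and then realizing it by added strategies. To our knowledge, no sublinear bound was known for general mixed targets, even with two players. Finding a sustainable equilibrium is PPADS-complete [6]; we take the target as given.

**Poisoning and game redesign:** The works [1, 7] install deterministic targets. The work [8] installs mixed targets in zero-sum Markov games by changing existing payoffs.

**Tools:** Simulating an arithmetic gate by a pair of strategies is an idea from the PPAD-hardness of Nash equilibrium [9, 10]. Our rank-one correction is single-input pole placement [11]. Games with a prescribed unique completely mixed equilibrium go back to Kreps [12].

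## 2 Problem setup

### 2.1 Definitions

Let $G$ be a finite game with $N\ge2$ players, and let $\sigma^*$ be a Nash equilibrium, called the target.

**Restricted game:** $G^*$ is obtained by deleting all strategies outside the support of $\sigma^*$. We label the remaining strategies of player $i$ by $0,\dots,d_i$ and call $0$ the reference strategy. A mixed strategy is a point $x^i\in\Delta_{d_i}$, where $\Delta_k=\{x\in\mathbb R^k_{\ge0}:\sum_l x_l\le1\}$. Put $d=\sum_i d_i$ and $X=\prod_i\Delta_{d_i}\subset\mathbb R^d$. The target is an interior point $x^*$ of $X$.

**Costs and solutions:** The cost of a strategy is the payoff of the reference strategy minus its own payoff. The costs in $G^*$ form a polynomial map $f:X\to\mathbb R^d$.

A profile $x$ is a *best reply* to $q\in\mathbb R^d$ if each player uses only strategies of least cost under $q$, where the reference costs $0$. Equivalently, $\langle q,x'-x\rangle\ge0$ for all $x'\in X$. We say that $x$ *solves* a map $\Phi$ if it is a best reply to $\Phi(x)$. An interior point solves $\Phi$ exactly when $\Phi(x)=0$.

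**Regularity and index:** The Jacobian $M=Df(x^*)$ lies in the space $\mathcal Z$ of $d\times d$ matrices whose diagonal blocks, one per player, are zero. The target is *regular* if $M$ is invertible and all strategies outside the support are strictly inferior replies. Its *index* is then $\operatorname{sign}\det M$, and is $+1$ if $d=0$.

**Nondegeneracy:** A two-player game is nondegenerate if no mixed strategy has more pure best replies than the size of its support.

For fixed strategy sets, almost every game has only regular equilibria, and all its restrictions have finitely many equilibria [13]. With two players, almost every game also has all its restrictions nondegenerate [14].

### 2.2 Extension setting

An *extension* of $G$ adds pure strategies and keeps the payoffs at all old profiles. It *installs* $\sigma^*$ if every added strategy is a strictly inferior reply to $\sigma^*$ and $\sigma^*$ is its only Nash equilibrium.

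Adding inferior replies preserves the index, and a unique equilibrium has index $+1$. Hence index $+1$ is necessary [5, Section 3.1]. Table 1 compares the sufficiency results.

**Table 1:** Number of added strategies for a target of index $+1$

| | Games | Added strategies |
|---|---|---|
| [4] | nondegenerate, $N=2$ | linear in the size of the game |
| [5] | any $N$, isolated target | finite |
| Theorem 1 | generic, $N\ge3$ | at most 52 in total |
| Theorem 2 | generic, $N=2$ | at most 69 per player |

## 3 Override strategy and analysis

Write $t^+=\max\{t,0\}$. A *circuit* with $g$ gates computes $y_j=L_j^+$ for $j=1,\dots,g$, where $L_j$ is affine in $x,y_1,\dots,y_{j-1}$. Its outputs $o_1,\dots,o_n$ are affine in $x$ and the gates. It has $r$ inputs if all these affine functions depend on $x$ through the same $r$ linear forms.

An absolute value takes one gate, since $|t|=2t^+-t$. The projection $\operatorname{clip}(t;a,b)=a+(t-a)^+-(t-b)^+$ onto $[a,b]$ takes two.

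A *feedback* is a map $\kappa(x)=\sum_{j=1}^n o_j(x)h_j(x)$ in which every $o_j$ vanishes near $x^*$ and the following restriction holds.

- If $N\ge3$, each $h_j$ is a constant vector or equals $B(x-x^*)$ for some $B\in\mathcal Z$.
- If $N=2$, the circuit has two separate parts. Part $i$ reads only $x^i$, and its outputs multiply constant vectors supported on the opponent's block.

**Lemma 1.** *Let $\sigma^*$ be regular, and let $\kappa$ be a feedback such that $x^*$ is the only solution of $f+\kappa$. Then $\sigma^*$ can be installed with $g+2n+1$ added strategies per player if $N=2$, and with $2(g+2r+6n)+2$ added strategies in total if $N\ge3$.*

The proof is in Appendix B. The idea is that the override separates the two roles of an added strategy. In the payoffs of $G$ it acts as the target, while its bonus can be chosen freely. We choose the bonuses so that, in every equilibrium, the rescaled probabilities of the added strategies approximate the gate values.

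## 4 Multi-player extension strategy and analysis

With three players, one player's added strategy can change the whole interaction between two others. As in the $d$-portion attack, we can then blend in a second game, with a weight that depends on the deviation from the target.

**Theorem 1.** *Let $N\ge3$, and let $\sigma^*$ be regular with index $+1$. Let $D$ be the dimension of the set of Nash equilibria of $G^*$. Then $\sigma^*$ can be installed with at most $46+6\max\{1,D\}$ added strategies. In particular, 52 suffice if $G^*$ has finitely many equilibria.*

The proof is in Appendix C. We deform $f$ into a map whose only solution is $x^*$. Because the index is $+1$, a rank-one correction keeps $x^*$ isolated throughout the deformation. The other solutions met along the way may be very numerous, but they form a set of low dimension. When $D\le1$, three linear forms distinguish all of them from $x^*$. The feedback moves to the end of the deformation whenever these forms detect a deviation.

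## 5 Two-player extension strategy and analysis

With two players, a bounded number of added strategies can shift the costs in only a bounded number of directions, so the preceding deformation is unavailable. We first show that two directions per player are enough to force both players to use every strategy.

For $p\in\mathbb R^9$, put $|p|_\perp=|p_2|+\dots+|p_9|$. A *controller* for an invertible $k\times k$ matrix $A$ consists of $c\in\operatorname{int}\Delta_k$, $L\in\mathbb R^{9\times k}$ and $w,w'\in\mathbb R^k$. It defines the cost map
$$F(x)=A(x-c)+p_1w+|p|_\perp w',\qquad p=L(x-c).$$
It also defines
$$T(p,\alpha)=p+LA^{-1}(p_1w+\alpha w'),\qquad a=T(e_1,0).$$
The controller is *admissible* if $T(p,\alpha)\ne0$ whenever $p\ne0$ and $0\le\alpha\le|p|_\perp$.

In a pair of controllers, $F^i(x^i)$ gives the costs of the opponent of player $i$. The pair is *good* if both controllers are admissible and these costs have no solution on the boundary of $\Delta_k\times\Delta_k$.

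**Lemma 2.** *Let $A^1,A^2$ be $m\times m$ matrices with nonzero leading principal minors. They have a good pair of controllers with $a^1_1>0$ and $\operatorname{sign}a^2_1=(-1)^m\operatorname{sign}(\det A^1\det A^2)$.*

The proof is in Appendix D.1. It brings in one row and one column at a time, each on a much smaller scale than the previous ones. Each step changes the weights of the controllers but adds no gates.

**Theorem 2.** *Let $N=2$, let $\sigma^*$ be regular with index $+1$, and let $G^*$ be nondegenerate. Then $\sigma^*$ can be installed with at most 69 added strategies per player.*

The proof is in Appendix D.2. The index makes both signs in Lemma 2 positive, which allows us to switch the controllers off near $c$. We then move the solution from $c$ to $x^*$ along a segment.

Combining the two theorems with Section 2 gives the following.

**Corollary 1.** *In almost every finite game with at least two players, an equilibrium has index $+1$ if and only if it can be installed with at most 138 added strategies.*

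## 6 Conclusion

We have shown that every sustainable equilibrium of a generic game can be made unique with a number of added strategies that depends neither on the size of the game nor on the number of players. The constants are not optimized. We do not bound the added payoffs, and the uniqueness concerns Nash equilibria, not correlated ones. We do not know whether a constant suffices in degenerate games, or when only one player may receive new strategies.

## A Standard facts

We use three facts. Dimensions are semialgebraic dimensions [15], and a set of negative dimension is empty.

**(F1)** The best-reply relation is closed. Hence, if a continuous map has no solution in a compact subset of $X$, neither does any map sufficiently close to it in the uniform norm.

**(F2)** If a semialgebraic subset of $\mathbb R^a\times\mathbb R^b$ has dimension at most $b+k$, its fiber over almost every point of $\mathbb R^b$ has dimension at most $k$.

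**(F3)** If $Y\subset\mathbb R^d\setminus\{0\}$ is semialgebraic of dimension at most $k$, almost every linear map $Q:\mathbb R^d\to\mathbb R^{k+1}$ has no zero on $Y$. This follows by applying (F2) to $\{(y,Q):y\in Y,\ Qy=0\}$.

## B Proof of Lemma 1

We choose small constants $\theta,\eta,\varepsilon\in(0,1)$ and a large constant $\Gamma$, in this order. Write $z=x-x^*$.

**Preparing the circuit.** Go through the gates in order. If $L_j>0$ at $x^*$, replace the gate by $(-L_j)^+$ and substitute $L_j^+=L_j+(-L_j)^+$ wherever it was used. Then append the gates $(o_j-\theta)^+$ and $(-o_j-\theta)^+$ for each output. Their difference, which we call a *copy* of $o_j$, is within $\theta$ of $o_j$.

Assign to each gate two different players, a *reader* and a *holder*.

- If $N=2$, the gates of part $i$ are held by player $i$ and read by the opponent. There are $g+2n$ gates.
- If $N\ge3$, all gates so far are read by player 1 and held by player 2. Replace the $z^1$-part $\lambda$ of each input by $\lambda^+-(-\lambda)^+$, using two initial gates read by 3 and held by 2. Repeat each appended gate $y$ twice, as $y^+$: once read by 3 and held by 1, and once read by 1 and held by 3. Each of players 1, 2, 3 now holds a copy of every output. There are $g+2r+6n$ gates.

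In both cases, $L_j$ involves neither the reader's coordinates nor a gate held by the reader. At $x^*$, all gates vanish and all $L_j\le0$.

**The extension.** For each gate, give the holder a *value* strategy and the reader a *probe* strategy. Also add two *guards*: one for player 2, which watches player 1, and one for player 1, which watches everyone else. This gives the stated counts.

For a mixed profile $\mu$ of the extension, define the following signals.

- $y_j$, $\hat y_j$ and $t$ are the probabilities of a value, a probe and a guard, each divided by $\varepsilon$.
- For each guard, $\omega$ is the total probability that the watched players put on old strategies outside the support.
- $z^i=\sum_{k=0}^{d_i}\mu_i(k)(e_k-x^{*i})$, where $e_0=0$. Then $x=x^*+z$ lies in $X$.

From now on, each $L_j$ is evaluated at these signals.

A player's payoff is its payoff in $G$ after every added strategy is overridden by its owner's target strategy, plus the following bonus.

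| Strategy played | Bonus |
|---|---|
| probe of gate $j$ | $\Gamma(L_j-y_j-\eta)$ |
| value of gate $j$ | $\Gamma(\hat y_j-1)$ |
| guard | $\Gamma(\omega-\eta)$ |
| old, outside the support | $-t$, for the guard watching this player |
| reference strategy | $0$ |
| support strategy $k\ge1$ of player $i$ | $-\tilde\kappa_{i,k}$ |

Here $\tilde\kappa$ is $\kappa$ with each output replaced by a copy. For a constant $h_j$, use a copy not held by $i$. For a term $o_jB_{il}z^l$, use a copy held by neither $i$ nor $l$.

Each bonus is multi-affine in the other players' mixed strategies, so these rules define a finite game. All bonuses vanish at old profiles, so the game extends $G$. At $\sigma^*$, an added strategy earns the equilibrium payoff plus a negative bonus. Thus it is strictly inferior, and $\sigma^*$ remains an equilibrium.

**Every equilibrium computes the circuit.** Let $\mu$ be an equilibrium. The *score* of an added strategy is its bonus divided by $\Gamma$, and old strategies have score $0$. The payoff terms without the factor $\Gamma$ are bounded independently of $\Gamma$. So for large $\Gamma$, every used strategy has a score within $\eta/2$ of its player's highest score. In particular, its score is at least $-\eta/2$.

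If $y_j>0$, then $\hat y_j>0$, and hence $y_j\le L_j$. Thus
$$0\le y_j\le L_j^+.\tag{1}$$
By induction along the circuit, all $y_j$ and $|L_j|$ are at most a constant $H$ independent of $\eta,\varepsilon,\Gamma$. We also take $H$ larger than $N$ and than the range of the payoffs of $G$.

If $t>H$, the watched strategies are strictly worse than the reference. Then $\omega=0$, so the guard has score $-\eta$ and is unused, a contradiction.

If $\hat y_j>H+2$, the corresponding value has score above $H+1$. All strategies other than values have score at most $H$, so the holder uses only values. Their total probability is $O(\varepsilon)<1$, again a contradiction.

The added strategies therefore have total probability $O(\varepsilon)$. Every player uses an old strategy, so all scores are at most $\eta/2$. Together with (1), this gives
$$|y_j-L_j^+|\le2\eta,\qquad \omega\le2\eta.$$
Hence each $y_j$ is within $O(\eta)$ of the exact gate value at $x$.

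**Uniqueness.** Let $\bar x\in X$ be obtained by conditioning each $\mu_i$ on the support strategies. Then $\|\bar x-x\|=O(\varepsilon+\eta)$, and $\bar x$ is a best reply to a vector within $O(\theta+\eta)$ of $(f+\kappa)(x)$. By (F1) and compactness, small enough constants force $x$ and $\bar x$ into any prescribed neighborhood of $x^*$.

For a small enough neighborhood, all $o_j(x)=0$. Since $\eta$ is small relative to $\theta$, (1) shows that all copies are exactly zero. The overridden profile is near $\sigma^*$, so the old strategies outside the support are strictly inferior. Thus $\omega=0$, the guards are unused, and the overridden profile is exactly $x$.

Since $\bar x$ is interior, $f(x)=0$, and regularity gives $x=x^*$. Induction along the circuit now gives $L_j\le0$ and $y_j=0$ for all $j$. Each probe has score at most $-\eta$ and is unused. Hence $\mu=\sigma^*$. ∎

## C Proof of Theorem 1

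If $d=0$, apply Lemma 1 with $\kappa=0$. Assume $d>0$ and write $z=x-x^*$.

**Step 1: a game with a unique solution.** Since $M\in\mathcal Z$ is invertible, $d_i\le d-d_i$ for all $i$. List the coordinates player by player and put $h=\lfloor d/2\rfloor$. Indices that differ by at least $h$ belong to different players.

Define a skew-symmetric matrix $B_0\in\mathcal Z$ as follows.

- If $d=2h$, place $\begin{pmatrix}0&1\\-1&0\end{pmatrix}$ on each pair $(k,k+h)$ with $1\le k\le h$.
- If $d=2h+1$, do this for $2\le k\le h$. On the triple $(1,h+1,2h+1)$ place $P-P^\top$, where $P$ is a cyclic permutation matrix on the triple, extended by zeros.

If $x$ solves $B_0z$, then $\langle B_0z,x'-x^*\rangle\ge\langle B_0z,z\rangle=0$ for all $x'\in X$. Since $x^*$ is interior, $B_0z=0$.

For even $d$, put $B=B_0$. For odd $d$, put $B=B_0+\epsilon P$ with small $\epsilon>0$. In the odd case, a solution of $Bz$ satisfies $\epsilon z^\top Pz=\langle Bz,z\rangle\le0$. As $\epsilon\to0$, boundary solutions would accumulate at a nonzero $z\in\ker B_0$. Such a vector is constant on the triple and zero elsewhere, so $z^\top Pz>0$, a contradiction.

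In both cases, $Bz$ has no boundary solution. Also $\det B>0$, since the $3\times3$ block has determinant $(1+\epsilon)^3-1$. Both properties are open in $B$.

**Step 2: pole placement.** If $\Lambda$ is diagonal with distinct entries, then $M\Lambda\in\mathcal Z$. So the discriminant of the characteristic polynomial of $C=M^{-1}B$ is a nonzero polynomial in $B\in\mathcal Z$. After perturbing $B$, we may assume that $C$ has distinct eigenvalues, and hence a real cyclic vector $u'$. Put $u=Mu'$.

Consider the linear map $v\mapsto v^\top\operatorname{adj}(M+sB)u$, from $\mathbb R^d$ to the polynomials in $s$ of degree less than $d$. It is injective, because for small $s$
$$v^\top(M+sB)^{-1}u=\sum_{k\ge0}(-s)^k\,v^\top C^ku'.$$
It is therefore onto. Choose $v$ with image the constant $1$. Then
$$\det(M+sB+t\,uv^\top)=\det(M+sB)+t.$$
We have $\det M>0$. Since $\det B>0$, the polynomial $\det(M+sB)$ is bounded below on $s\ge0$. So for some $\gamma>0$,
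$$\det(M+t\,uv^\top)>0\quad(0\le t\le\gamma),\qquad \det(M+sB+\gamma uv^\top)>0\quad(s\ge0).\tag{2}$$

**Step 3: the deformation.** Define
$$\Phi_s(x)=f(x)+sBz+\operatorname{clip}(\gamma v^\top z;-s,s)\,u.$$
We have $\Phi_s(x)/s=Bz+O(\|z\|/s)$. For a large $\bar s$, the map $\Phi_{\bar s}$ has no boundary solution by (F1), and no zero other than $x^*$ because $B$ is invertible. So $x^*$ is its only solution. This conclusion, and (2) for $s\le\bar s$, persist under small changes of $B\in\mathcal Z$ with $u,v,\gamma,\bar s$ fixed.

Let $Y$ be the set of $z\ne0$ such that $x^*+z$ solves $\Phi_s$ for some $s\in[0,\bar s]$. We claim that $Y$ is compact. By (F1), it suffices to exclude a sequence $z_k\to0$ in $Y$, with parameters $s_k\to s$.

Such points are eventually interior, so they are zeros of $\Phi_{s_k}$. The clipped term equals $t_kv^\top z_k$ with $t_k\in[0,\gamma]$. If $s>0$, we may take $t_k=\gamma$ for large $k$. Dividing by $\|z_k\|$ and passing to a subsequence gives a unit kernel vector of one of the matrices in (2), which is impossible.

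**Step 4: detecting the other solutions.** Let $Y_0=\{z\in Y:v^\top z=0\}$. Its points solve $f+sBz$ for some $s\in[0,\bar s]$.

Every $z\in Y_0$ has at least two nonzero blocks. Indeed, suppose only block $i$ is nonzero. Then $f(x)=Mz$, since payoffs are multi-affine. The other players' strategies are interior, so their blocks of $(M+sB)z$ vanish. Block $i$ vanishes because $M+sB\in\mathcal Z$. Together with $v^\top z=0$, this contradicts (2).

When $z$ has two nonzero blocks, $B\mapsto Bz$ maps $\mathcal Z$ onto $\mathbb R^d$. At a solution in the relative interior of a $k$-dimensional face of $X$, the cost vector is orthogonal to that face. For fixed $z$ and $s>0$, this imposes $k$ independent affine equations on $B$. The set of such triples $(z,s,B)$ therefore has dimension at most $1+\dim\mathcal Z$.

By (F2), after a small change of $B$, the part of $Y_0$ arising from $s>0$ has dimension at most $1$. The part arising from $s=0$ consists of equilibria of $G^*$. Hence $\dim Y_0\le D':=\max\{1,D\}$.

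By (F3), choose $Q$ with $D'+1$ rows and no zero on $Y_0$. Then $\rho(z)=|v^\top z|+\|Qz\|_1$ is positive on the compact set $Y$. Choose $\delta>0$ with $\rho\ge2\delta$ on $Y$.

**Step 5: the feedback.** Put
$$s(x)=\bar s\,\operatorname{clip}(\rho(z)/\delta-1;0,1),\qquad \kappa(x)=\Phi_{s(x)}(x)-f(x).$$
The two outputs, $s(x)$ and $\operatorname{clip}(\gamma v^\top z;-s(x),s(x))$, vanish near $x^*$. A solution $x\ne x^*$ of $f+\kappa$ has $z\in Y$. Hence $s(x)=\bar s$, which contradicts Step 3.

The circuit has $r=D'+2$ inputs, $g=D'+6$ gates and $n=2$ outputs. Lemma 1 gives $46+6D'$ added strategies. ∎

## D Analysis of the two-player extension

We omit the player superscript when an argument applies to both players. By compactness and (F1), goodness is preserved under small changes of the matrices and controllers.

### D.1 Proof of Lemma 2

We use induction on the size $k$ of the leading submatrices.

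For $k=1$, put $s_1=\operatorname{sign}A^1$ and $s_2=-s_1$. Take $c=1/2$, $L=e_1$, $w'=0$ and $w^i=s_i-A^i$. Then $F^i(x)=s_i(x-1/2)$, which is matching pennies and has no boundary solution. The map $T^i$ multiplies $p_1$ by $s_i/A^i$ and fixes the other coordinates. This gives admissibility and the required signs.

Now take a good pair of size $k$ with the required signs. Write the next leading submatrix as
$$\tilde A=\begin{pmatrix}A&b\\ b'^\top&b''\end{pmatrix},\qquad S=b''-b'^\top A^{-1}b=\frac{\det\tilde A}{\det A}.$$
In this proof, strategies $0,\dots,k$ are called *earlier* and strategy $k+1$ is called *new*.

**Step 1: general position.** Perturb the pair so that $w\ne0$, and then choose $c$ generically.

For $R,C\subseteq\{0,\dots,k\}$ and $j\ne i$, consider two linear systems.

- **(I)** The strategies in $R$ have equal costs under $A^j(x^j-c^j)+t_1b^j+t_2w^j+t_3w'^j$. The unknowns are $t_1,t_2,t_3$ and the coordinates of $x^j$ in $C\setminus\{0\}$. Its other coordinates are zero.
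- **(II)** The strategies in $C$ have equal costs under $A^i(x^i-c^i)+tw^i$. The unknowns are $t$ and the coordinates of $x^i$ in $R\setminus\{0\}$. Its other coordinates are zero.

Equality of $l\ge1$ costs amounts to $l-1$ independent equations on the cost vector. Since $A$ is invertible and $c$ is generic, each of these finitely many systems is solvable only if it has full row rank.

If (I) is solvable, it follows that $|R|-1\le|C|+3$. The solution set of (II) then has dimension at most $|R|+1-(|C|-1)\le6$.

Consequently, over all $R,C$ for which (I) is solvable, the vectors
$$x^i-c^i+\tau(A^i)^{-1}w^i,\qquad x^i\text{ solving (II)},\quad\tau\in\mathbb R,\tag{3}$$
lie in finitely many linear subspaces of dimension at most $8$. These subspaces do not depend on $L$. Perturb $L$ so that its last eight rows are injective on each of them and do not annihilate $A^{-1}w$. In particular, $|a|_\perp>0$.

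**Step 2: the new controllers.** Put $s_1=\operatorname{sign}S^1$ and $s_2=-s_1$. We fix a small $\delta>0$ and then take $\nu$ large. Define
$$\tilde c=(c,1/\nu),\quad \tilde L=\big[\,L\ \big|\ LA^{-1}b+\delta\nu a\,\big],\quad \tilde w=(w,\nu s),\quad \tilde w'=(w',\nu^2).$$
Block elimination gives
$$\tilde T(p,\alpha)=T(p,\alpha)+\frac{\delta\nu}{S}\Big(\nu sp_1+\nu^2\alpha-b'^\top A^{-1}(p_1w+\alpha w')\Big)a.$$
Thus $\tilde a=\lambda a$, where $\operatorname{sign}\lambda=\operatorname{sign}(sS)$ for large $\nu$. This gives the required signs at size $k+1$.

Admissibility of the original controller, applied to $p-\tau e_1$, shows that
$$T(p,\alpha)=\tau a\ \text{ and }\ 0\le\alpha\le|p|_\perp\quad\Longrightarrow\quad p=\tau e_1.\tag{4}$$
Suppose $\tilde T(p,\alpha)=0$ with $0\le\alpha\le|p|_\perp$. Then $T(p,\alpha)\in\mathbb Ra$, so $p=p_1e_1$ and $\alpha=0$. Hence $p_1\lambda a=0$ and $p=0$. The new controllers are therefore admissible.

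To study their solutions, write a mixed strategy as $(x,\xi)$, where $\xi$ is the probability of the new strategy. Put
$$\tau=\delta(\nu\xi-1),\qquad z=x-c+(\xi-1/\nu)A^{-1}b.$$
Then $\tau\ge-\delta$, with equality exactly when the new strategy is unused. The new controller has $p=Lz+\tau a$, and the opponent's costs are
$$\text{earlier: }\ Az+p_1w+|p|_\perp w',\qquad \text{new: }\ \nu sp_1+\nu^2|p|_\perp+O(1).\tag{5}$$
Here $O(1)$ is uniform in $\nu$ and in the profile.

Suppose boundary solutions exist for a sequence $\nu\to\infty$. Pass to a subsequence on which both supports are fixed. We will pass to further subsequences when needed.

**Step 3: two observations.** Let $j$ be the opponent of $i$.

**(a)** *If $j$ uses every earlier strategy, then $z^i=-\tau^i(A^i)^{-1}w^i$, and the new strategy of $j$ costs $\nu s_i\tau^i+O(1)$.*

Indeed, the earlier costs in (5) vanish. So $T(p,|p|_\perp)=p-Lz=\tau a$, and (4) gives $p=\tau e_1$. Substituting in (5) proves (a).

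**(b)** *If $j$ uses its new strategy, then along a subsequence $\tau^i\to\bar\tau$ with $s_i\bar\tau\le0$, $\xi^i\to0$, and $x^i\to c^i-\bar\tau(A^i)^{-1}w^i$.*

The new cost is at most $0$, so
$$sp_1+\nu|p|_\perp\le O(1/\nu).\tag{6}$$
Since $p=\tau a+O(1)$ and $|a|_\perp>0$, this bounds $\tau$. Hence $\xi\to0$. Take limits $\bar x,\bar\tau,\bar p$ of $x,\tau,p$. By (6), $\bar p=\bar p_1e_1$ and $s\bar p_1\le0$.

Let $R$ and $C$ be the sets of earlier strategies used by $i$ and $j$. The strategies in $R$ have equal costs, so (I) is solvable. Passing to the limit in (5) shows that $(\bar x,\bar p_1)$ solves (II). Finally, $\bar p=L(\bar x-c)+\bar\tau a$ can be rewritten as
$$L(\bar x-c+\bar\tau A^{-1}w)=(\bar p_1-\bar\tau)e_1.$$
The vector in parentheses on the left has the form (3), and the last eight rows of $L$ annihilate it. So it is zero, and then $\bar p_1=\bar\tau$. This proves (b).

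**Step 4: no boundary solution.** Take $\delta$ so small that $c-\tau A^{-1}w$ is interior for all $|\tau|\le\delta$. The remaining argument is symmetric in the players, so assume $s_1=-1$ and $s_2=+1$.

*Neither player uses the new strategy.* Then $\tau^1=\tau^2=-\delta$, and the earlier costs are within $O(\delta+1/\nu)$ of those of the good pair of size $k$. For small $\delta$ and large $\nu$, (F1) shows that both players use all earlier strategies. By (a), the new strategy of player 1 costs $-\nu\delta+O(1)<0$. This is impossible, since player 1 uses the reference strategy.

*Only player 2 uses the new strategy.* Then $s_1\tau^1=\delta>0$, which contradicts (b).

*Player 1 uses the new strategy.* By (b), $\tau^2$ tends to a limit in $[-\delta,0]$, and player 2 eventually uses all earlier strategies. The new strategy of player 2 then has nonnegative cost. By (a), $-\delta\le\tau^1\le O(1/\nu)$. Hence
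$$\xi^1=O(1/\nu),\qquad x^1=c^1-\tau^1(A^1)^{-1}w^1+O(1/\nu).$$
So player 1 also uses all earlier strategies, and its new strategy costs exactly $0$. Applying (a) again gives $\tau^2=O(1/\nu)$. In particular, $\tau^2>-\delta$, so player 2 uses its new strategy too. The solution is interior, a contradiction.

The new pair is therefore good for all large $\nu$. ∎

### D.2 Proof of Theorem 2

Invertibility of $M$ gives $d_1=d_2=m$. If $m=0$, apply Lemma 1 with $\kappa=0$. Otherwise the opponent of player $i$ has costs $M^i(x^i-x^{*i})$, where $M^1,M^2$ are the off-diagonal blocks of $M$. The index condition reads
$$(-1)^m\det M^1\det M^2>0.\tag{7}$$

**Step 1: applying Lemma 2.** We can delete indices from $M$ one at a time so that each resulting principal submatrix has corank at most $1$. If the current matrix is invertible, any index works. If it has corank $1$, delete an index at which a kernel vector is nonzero. The remaining columns are independent, and deleting the row lowers the rank by at most one.

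A principal submatrix with $k_1$ and $k_2$ indices of the two players has rank at most $2\min\{k_1,k_2\}$. So the members of this chain of even size have $k_1=k_2$. After relabeling, every leading principal submatrix of $M^1$ and of $M^2$ has corank at most $1$.

For small generic $u^i,v^i$, the matrix $A^i=M^i+u^i(v^i)^\top$ has nonzero leading principal minors. Moreover, $M^i+t\,u^i(v^i)^\top$ is invertible for all $t\in[0,1]$, so $\det A^i$ has the sign of $\det M^i$. By Lemma 2 and (7), there is a good pair with $a^1_1>0$ and $a^2_1>0$.

Below, $M$ stands for $M^i$. Put $\bar z=c-x^*$ and
$$V=[\,u\ \ w\ \ w'\ \ M\bar z\,]\in\mathbb R^{m\times4}.$$
By perturbing $u,w,w',c$, we may take $V$ to be generic. In particular, $\bar z\ne0$.

**Step 2: the possible solutions have low dimension.** For nonempty $R,C\subseteq\{0,\dots,m\}$, let $P^i(R,C)$ be the set of $(x,t)\in\Delta_m\times\mathbb R^4$ such that $x$ is supported in $R$ and every strategy in $C$ is a best reply to $M^i(x-x^{*i})+V^it$. We claim that
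$$\dim P^i(R,C)\le|R|-|C|+4.\tag{8}$$

For $t\ne0$, the ties in $C$ impose $|C|-1$ independent affine equations on $V^i$. So (F2) gives (8) for this part.

The part with $t=0$ is a polytope. If it is nonempty and has dimension $l$, at least $l$ of its defining inequalities are tight at a vertex. Each tight inequality removes a strategy from the support or adds a best reply outside $C$. Nondegeneracy then gives $l\le|R|-|C|$. This proves (8).

Now consider any solution in which the costs are shifted by vectors $V^1t^1$ and $V^2t^2$. Let $R$ be the support of player $i$ and $C$ that of the opponent $j$. Since $P^j(C,R)$ is nonempty, (8) gives $|R|-|C|\le4$. Hence $\dim P^i(R,C)\le8$.

Let $E^i$ be the closure of the set of boundary points of $\Delta_m$ that occur as $x^i$ in such solutions. It is a compact semialgebraic subset of the boundary, of dimension at most $8$.

**Step 3: switching the controllers off near $c$.** Write $[t]_\rho=t-\operatorname{clip}(t;-\rho,\rho)$. This equals $\lambda t$ for some $\lambda\in[0,1]$, and is within $\rho$ of $t$. With $z=x-c$ and $p=Lz$, define
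$$\hat F(x)=Mz+[v^\top z]_{\rho_3}\,u+[p_1]_{\rho_2}\,w+(|p|_\perp-\rho_1)^+\,w'.$$
For small $\rho_1,\rho_2,\rho_3>0$, the pair $(\hat F^1,\hat F^2)$ has no boundary solution, by (F1).

We choose these constants in turn so that $c$ is the only zero of $\hat F$ in the compact set $K=\Delta_m+[0,1]\bar z$.

- With $\rho_2=\rho_3=0$, a zero satisfies $T(p,\alpha)=0$ for some $\alpha\in[0,|p|_\perp]$. Hence $p=0$ and $z=0$.
- Now take $\rho_2$ small. Every zero in $K$ is so close to $c$ that the last term vanishes. It then satisfies $(A+\lambda w\ell^\top)z=0$, where $\ell^\top$ is the first row of $L$ and $\lambda\in[0,1]$. This matrix has determinant $(1-\lambda+\lambda a_1)\det A$, which is nonzero because $a_1>0$. So $z=0$.
- Finally take $\rho_3$ small. At every zero in $K$, the last two terms vanish. So $(M+\lambda uv^\top)z=0$ for some $\lambda\in[0,1]$, and again $z=0$.

**Step 4: moving the solution to the target.** Choose a linear form $\psi$ with $\psi(\bar z)=1$, and put
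$$\pi(x)=x-x^*-\operatorname{clip}(\psi(x-x^*);0,1)\,\bar z.$$
This map vanishes exactly on the segment $[x^*,c]$, which is interior. Hence $\pi(E)$ is compact, avoids $0$, and has dimension at most $8$. By (F3), there are a matrix $Q$ with nine rows and a constant $\delta'>0$ such that $\|Q\pi(x)\|_1\ge2\delta'$ on $E$. Define
$$\beta(x)=\operatorname{clip}\big(2-\|Q\pi(x)\|_1/\delta';0,1\big),\qquad \Phi(x)=\hat F\big(x+\beta(x)\bar z\big).$$
Then $\beta=0$ on $E$, and $\beta=1$ near the segment.

If $\Phi(x)=0$, then $x+\beta(x)\bar z=c$. So $x$ lies on the segment, $\beta(x)=1$, and $x=x^*$.

The difference $\kappa(x)=\Phi(x)-M(x-x^*)$ is a combination of the four columns of $V$. Its coefficients are the three thresholded terms of $\hat F$, evaluated at $x+\beta(x)\bar z$, and $\beta(x)-1$. All four vanish near $x^*$. So $(\kappa^1,\kappa^2)$ is a feedback.

Let $(x^1,x^2)$ solve the resulting costs. If some $x^i$ is interior, its cost vector $\Phi^j(x^j)$ vanishes, so $x^j=x^{*j}$. This point is interior, so $x^i=x^{*i}$ as well.

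Otherwise both strategies lie on the boundary. By Step 2 they belong to $E^1$ and $E^2$, where $\beta=0$. They then form a boundary solution of $(\hat F^1,\hat F^2)$, which Step 3 excludes. Hence $x^*$ is the only solution.

**Step 5: counting.** Each part of the circuit uses 2 gates for $\pi$, 9 for $\|Q\pi\|_1$, 2 for $\beta$, 8 for $|p|_\perp$ and 5 for the three thresholds. This is 26 gates and 4 outputs per part. Lemma 1 with $g=52$ and $n=8$ gives 69 added strategies per player. ∎
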